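\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Committee Selection with Justified Representation\\ on Every Combination of Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in which candidates have $d$ attributes, each with at most $q$ values, and voters approve attribute values.
Compound justified representation protects large groups that agree on one attribute, but it ignores how the values are combined in the elected candidates.
We require that whenever an $\eps$ fraction of the voters agrees on a \emph{set} of attributes, one of them approves a single committee member on all of these attributes.
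Assuming that every combination of values is available as a candidate, we determine the worst-case number of seats that this takes, up to a constant factor in the exponent.
For $e^{-d}\le\eps\le 1/2$ and $L=\ln(1/\eps)$, it is
\[
\exp\Big(\Theta\big(\min\{(dL^2\ln q)^{1/3},\ (dL)^{1/2}\}\big)\Big).
\]
For binary attributes and any fixed $\eps\in(0,1)$, it is $\exp(\Theta(d^{1/3}))$ as $d$ grows.
Thus all $2^d-1$ sets of attributes can be served with subexponentially many seats, but polynomially many seats may fail a group of $99\%$ of the voters.
Under the same assumption on the candidates, and with unrestricted domains, we also show that the usual quota of $n/k$ voters can be guaranteed on a family of attribute sets, for all committee sizes $k$, exactly when the family is laminar.
\end{abstract}

\noindent\textbf{Keywords:} multi-winner voting, attribute approvals, justified representation

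\section{Introduction}\label{sec:intro}

Voters often care less about who is elected than about the qualities of those elected.
Kagita, Pujari, Padmanabhan and Kumar~\cite{kagita} therefore proposed ballots on which voters approve the values of $d$ attributes, such as profession, region or age.
Their strongest representation axiom is \emph{compound justified representation} (CJR), which imposes the justified representation axiom of Aziz et al.~\cite{aziz} on each attribute separately.
They showed that CJR may be unattainable.
They also observed that it becomes attainable when the values chosen for different attributes can be combined freely into candidates.

A committee consists of persons, however, and CJR does not see them.
Suppose that half of the voters approve only ``young'' and ``nurse'', and the other half approve only ``old'' and ``farmer''.
A young farmer and an old nurse satisfy CJR, although nobody asked for either of them.
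A group that agrees on several attributes has a claim to a member who has these qualities together.
The ballots do not say which attributes matter to a group, so we ask for justified representation on every set of attributes at once.
We call this \emph{intersectional justified representation} (IJR).

For a single set of attributes, $1/\eps$ seats suffice to represent all groups that contain an $\eps$ fraction of the voters.
Treating each set separately takes up to $2^d/\eps$ seats.
We determine how far these elections can share their seats when values can be combined freely.

Earlier work mostly uses attributes to constrain the committee.
Lang and Skowron~\cite{lang} match a target distribution on each attribute, and Bredereck et al.~\cite{bredereck} optimize a score under diversity constraints.
Aziz and Lee~\cite{azizlee} study justified representation within and across sub-committees.
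Intersections of attributes appear in the selection constraints of Mehrotra et al.~\cite{mehrotra} and in the voter populations of Relia~\cite{relia}.
In those two works the groups are given with the input, whereas ours arise from the ballots.
For a single approval profile, Elkind et al.~\cite{elkind} study how few candidates can provide justified representation, and Becker et al.~\cite{becker} recently proved that even the core is non-empty.
These results do not address many profiles that must share one committee.

The closest mathematical problem is that of $\eps$-nets.
If each voter approves exactly one value per attribute, an IJR committee is a weak $\eps$-net for cylinders, an object considered by Moran and Yehudayoff~\cite{moran}.
At most $2^d/\eps$ cylinders then have measure at least $\eps$, so the ideal candidates of $O((d+\ln(1/\eps))/\eps)$ random voters suffice.
For $\eps>1/2$ one candidate suffices.
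We show that both facts fail badly once a voter may approve two values.

\paragraph{Contributions}
Our main result, Theorem~\ref{thm:main}, concerns elections in which every combination of values is a candidate.
For $e^{-d}\le\eps\le1/2$ it determines the logarithm of the worst-case committee size up to an absolute constant factor, jointly in $d$, $\eps$ and the number $q$ of values per attribute.
For fixed $\eps\in(0,1)$ and large $d$, this logarithm has order $d^{1/3}$ for binary attributes.
It grows with $q$ as $(d\ln q)^{1/3}$ and stops growing at $d^{1/2}$.

The same quantity governs the fraction of the seats that a group can be promised on average.
In particular, there are elections with binary attributes in which every committee, of any size, leaves a cohesive group of at least $99\%$ of the voters approving on average an $\exp(-\Omega(d^{1/3}))$ fraction of its members on the attributes that unite the group.
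Two shorter results complete the picture.
When all combinations are candidates, the quota $n/k$ can always be kept exactly for the laminar families of attribute sets.
For arbitrary candidate sets, $\binom{d}{\lceil d/2\rceil}\lfloor1/\eps\rfloor$ seats are needed in the worst case.
Both of these results allow domains of any size.

Our upper bound borrows three ideas.
These are the counting argument of Carter et al.~\cite{carter} for approximate membership testers, the use of conditionally independent copies in entropy proofs~\cite{szegedy}, and multiplicative weights~\cite{arora}.
The exponent $1/3$ arises by first reducing to about $d^{2/3}$ attributes and then paying the square root of that number.
Klivans and Servedio~\cite{klivans} strike a similar balance, by different means, in learning DNF formulas.

Section~\ref{sec:model} sets up the model.
Section~\ref{sec:ijr} defines IJR, proves the two shorter results and states the main theorem.
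Section~\ref{sec:lower} proves its lower bounds, and Section~\ref{sec:upper} gives a greedy rule that matches them.
Section~\ref{sec:concl} concludes.

\section{Attribute Approval Voting}\label{sec:model}

We use the model of~\cite{kagita}.
There is a set $V=[n]$ of voters, and attribute $j\in[d]$ has a finite domain $D^j$.
A candidate is a vector $c=(c[1],\dots,c[d])$ from a pool $C\subseteq D^1\times\dots\times D^d$.
The pool is \emph{complete} if it is the whole product.
Voter $i$ approves a non-empty set $C_i^j\subseteq D^j$ for each $j$.
A committee is a set $W\subseteq C$.

Let $J\subseteq[d]$ be non-empty.
Voter $i$ \emph{approves $c$ on $J$} if $c[j]\in C_i^j$ for all $j\in J$.
A group $S\subseteq V$ is \emph{$J$-cohesive} if some candidate is approved on $J$ by every voter of $S$.
Subgroups of a $J$-cohesive group are $J$-cohesive.
The \emph{share} of $S$ is $|S|/n$.
Table~\ref{tab:notation} lists the parameters used throughout.

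\begin{table}[ht]
\centering
\caption{Parameters}\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$d$ & Number of attributes\\ \hline
$q\ge2$ & Upper bound on the domain sizes $|D^j|$\\ \hline
$\eps\in(0,1)$ & Share that entitles a cohesive group to representation\\ \hline
$L$ & $\ln(1/\eps)$\\ \hline
$T$ & $\min\{(dL^2\ln q)^{1/3},\,(dL)^{1/2}\}$\\ \hline
\end{tabular}
\end{table}

\section{Intersectional Justified Representation}\label{sec:ijr}

\begin{Definition}
A committee $W$ provides \emph{$\eps$-justified representation ($\eps$-JR) on $J$} if every $J$-cohesive group of share at least $\eps$ contains a voter who approves some member of $W$ on $J$.
It provides \emph{$\eps$-intersectional justified representation ($\eps$-IJR)} if it provides $\eps$-JR on every non-empty $J\subseteq[d]$.
\end{Definition}

If every value occurs in some candidate, CJR for a committee of size $k$ is $\frac1k$-JR on the singletons.
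We first determine how far beyond the singletons this quota extends.
A family of sets is \emph{laminar} if any two of its members are nested or disjoint.
The procedure below runs the greedy rule of~\cite{aziz} on successively weaker requirements, in the spirit of expanding approvals~\cite{ear}.

\begin{Proposition}\label{prop:laminar}
Let $\mathcal J$ be a family of non-empty subsets of $[d]$. The following are equivalent.
\begin{enumerate}
\item $\mathcal J$ is laminar.
\item For every $k\ge2$, every election with a complete pool, over any domains, has a committee of at most $k$ candidates that provides $\frac1k$-JR on every $J\in\mathcal J$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $\mathcal J$ be laminar. We may assume that $[d]\in\mathcal J$.
We fill in the attribute values of $k$ blank seats by recursive calls $(J,V',F)$, starting with $([d],V,[k])$.
Each call maintains three conditions:
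the seats in $F$ are blank on $J$;
$|V'|\le|F|n/k$;
and every voter outside $V'$ approves, on $J$, a seat outside $F$.

While $V'$ contains a $J$-cohesive group $S$ with $|S|\ge n/k$, the set $F$ is non-empty.
We give one seat of $F$ values on $J$ that all of $S$ approve, remove this seat from $F$, and remove $S$ from $V'$.
The conditions are preserved.
When the loop ends, every $J$-cohesive group of at least $n/k$ voters has a member outside $V'$, so $\frac1k$-JR holds on $J$.
We then call $(J',V',F)$, with fresh copies of $V'$ and $F$, for each $J'$ that is maximal among the members of $\mathcal J$ properly contained in $J$.
These sets are disjoint, so the calls write to different attributes.
Entries that remain blank at the end are filled arbitrarily.

Conversely, let $J,J'\in\mathcal J$ with $j_1\in J\setminus J'$, $j_2\in J\cap J'$ and $j_3\in J'\setminus J$.
Place the voters in an $18\times18$ grid and let $k=27$, so that $n/k=12$.
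The values of $j_1$ are the rows, those of $j_3$ are the columns, and those of $j_2$ are the rows and the columns.
A voter approves the rows and columns that contain her.
Every other attribute has a single value.

By symmetry, we may assume that at most $13$ members of the committee have a row as their value of $j_2$.
Choose five rows that do not occur in this way.
A voter in these rows can approve a member on $J$ only if its value of $j_2$ is a column, and each such member is approved on $J$ by just one voter.
So one of the five rows has at most $\lfloor27/5\rfloor=5$ voters who approve a member on $J$.
Its remaining voters, at least $13$ of them, form a $J$-cohesive group that violates $\frac1k$-JR.
\end{proof}

IJR therefore needs more than $1/\eps$ seats in general.
For arbitrary pools the loss is exponential in $d$.

\begin{Proposition}\label{prop:pool}
Every election has an $\eps$-IJR committee with at most $\binom{d}{\lceil d/2\rceil}\lfloor1/\eps\rfloor$ members.
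If pools and domains are unrestricted, some election needs this many.
\end{Proposition}

\begin{proof}
The subsets of $[d]$ can be partitioned into $\binom{d}{\lceil d/2\rceil}$ chains~\cite{debruijn}.
For each chain, start with all voters and go through its non-empty sets $J$ from largest to smallest.
While at least $\eps n$ remaining voters approve a common candidate on $J$, elect it and remove them.
Removed voters also approve that candidate on the later sets of the chain.
This gives $\eps$-JR on the whole chain with at most $\lfloor1/\eps\rfloor$ candidates.

For the lower bound take $\lfloor1/\eps\rfloor$ voters.
For each voter $i$ and each $J$ of size $\lceil d/2\rceil$, create a candidate $c_{i,J}$ that shares no value with any other candidate.
Its values on $J$ are approved by $i$ alone, and its other values by nobody.
The group $\{i\}$ has share at least $\eps$, and $c_{i,J}$ is the only candidate that $i$ approves on $J$.
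So all candidates must be elected.
\end{proof}

This example rests on a shortage of candidates.
From now on the pool is complete, so that any obstacle comes from the ballots.

\begin{Definition}
Consider all elections with a complete pool, $d$ attributes and domains of size at most $q$.
\begin{itemize}
\item $K(d,q,\eps)$ is the least $k$ such that each of them has an $\eps$-IJR committee with at most $k$ members.
\item $\rho(d,q,\eps)$ is the supremum of the numbers $p$ such that each of them has a lottery over candidates with the following property.
For every $J$ and every $J$-cohesive group $S$ of share at least $\eps$, a uniformly random voter of $S$ approves the drawn candidate on $J$ with probability at least $p$.
\end{itemize}
\end{Definition}

Every committee induces the uniform lottery over its members.
Hence $\rho$ bounds the average fraction of the seats that can be promised to cohesive groups, whatever the committee size.

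\begin{Theorem}\label{thm:main}
Let $q\ge2$, and write $K=K(d,q,\eps)$ and $\rho=\rho(d,q,\eps)$.
\begin{enumerate}
\item[(a)] If $e^{-d}\le\eps\le1/2$, then $\ln K$ and $\ln(1/\rho)$ are both
\[
\Theta\Big(\min\big\{(dL^2\ln q)^{1/3},\ (dL)^{1/2}\big\}\Big),
\]
with absolute constants.
\item[(b)] For each fixed $\eps\in(0,1)$ and all $d\ge d_0(\eps)$, they are both $\Theta(\min\{(d\ln q)^{1/3},\,d^{1/2}\})$, with constants that depend only on $\eps$.
\end{enumerate}
\end{Theorem}

The range $\eps<e^{-d}$ is elementary.
Let $h=\min\{q^d,\lfloor1/\eps\rfloor\}$, and take $h$ voters who each approve exactly the values of a different candidate.
Each voter is a $[d]$-cohesive group of share at least $\eps$, so for every $\eps$,
\begin{equation}\label{eq:trivial}
K\ge h\qquad\text{and}\qquad\rho\le1/h .
\end{equation}
Proposition~\ref{prop:pool} and $|C|\le q^d$ give $K\le\min\{q^d,2^d/\eps\}$.
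Thus $\ln K=\Theta(\min\{L,d\ln q\})$ when $\eps<e^{-d}$.

\section{Elections that Require Large Committees}\label{sec:lower}

The construction is easiest to see for $q=2$ and fixed $\eps$.
The attributes are the cells of $t$ square grids of side $\Theta(t)$, so $d=\Theta(t^3)$.
The two values of a cell are its row and its column.
A voter rejects each line (row or column) independently with probability $\Theta(1/t)$.
If we choose one line in every grid, a constant share of the voters accepts them all, and these voters agree on the cells of the chosen lines.
A candidate, however, must give every cell to one of its two lines.
On all but an $e^{-\Omega(t)}$ fraction of the choices it uses $\Omega(t^2)$ different lines, and then only an $e^{-\Omega(t)}$ share of the voters approves it.

For general $q$ we replace the grid by another set system.
Let $\mathcal B$ be a family of subsets of a set $X$, called \emph{blocks}.
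Repeated blocks are treated as distinct.
A \emph{labelling} $\lambda$ assigns to each point $x\in X$ a block $\lambda(x)$ that contains $x$.
A block $A$ \emph{sees} the labels $\lambda(x)$ with $x\in A$.

\begin{Lemma}\label{lem:blocks}
For all integers $q,m\ge2$ there are a set $X$ with $1\le|X|\le400m^2$ and a family $\mathcal B$ of non-empty blocks with the following properties.
Every point lies in at least one and at most $q$ blocks.
Under every labelling, the fraction of blocks that see fewer than $m$ distinct labels is at most $\max\{q^{-1/10},2^{-m}\}$.
\end{Lemma}

\begin{proof}
Let $g$ be a prime with $10m\le g\le20m$.

\emph{Case 1: $q\le g^8$.}
Put $q'=\min\{q,g\}\ge q^{1/8}$.
Let $X=\mathbb F_g^2$, and let $\mathcal B$ consist of the $q'g$ lines in $q'$ parallel classes.
Two lines share at most one point.
So the points of a line $A$ that are not labelled $A$ have pairwise different labels.
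If $A$ sees fewer than $m$ labels, then at least $g-m\ge0.9g$ points are labelled $A$.
There are $g^2$ points, so at most $g/0.9$ lines have this property.
As $q'\ge2$, their fraction is at most
\[
\frac1{0.9\,q'}\le(q')^{-4/5}\le q^{-1/10}.
\]

\emph{Case 2: $q>g^8$.}
Let $X$ be an array with $2m$ rows and $32m$ columns.
Draw $q$ blocks independently, each consisting of one uniformly random point from every row.
Call a partition of $X$ \emph{admissible} if each of its classes has at most one point in each row.

Fix an admissible partition, and reveal a random block row by row.
As long as fewer than $m$ classes have been met, the next point falls into one of them with probability at most $1/32$.
If the block meets fewer than $m$ classes in total, this happens in at least $m$ rows.
The probability of that is at most $\binom{2m}{m}32^{-m}\le8^{-m}$.

Let $\beta=\max\{q^{-1/2},2^{-m}\}$.
By the Chernoff bound, the probability that at least $\beta q$ blocks meet fewer than $m$ classes is at most
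\[
(e\,8^{-m}/\beta)^{\beta q}\le2^{-\beta q}\le2^{-\sqrt q}.
\]
There are at most $|X|^{|X|}\le2^{|X|^2}$ partitions, and $|X|^2=4096m^4<g^4<\sqrt q$.
So we can fix the blocks such that, for every admissible partition, fewer than $\beta q$ blocks meet fewer than $m$ classes.

Finally, delete the points that lie in no block.
The classes of equally labelled points, together with the deleted points as singletons, form an admissible partition for every labelling.
The claim follows.
\end{proof}

\begin{Lemma}\label{lem:lower}
Let $\ln2\le u\le\ln q$, let $t\ge L$ be an integer, and suppose that $d\ge(150u/L)^2t^3$. Then
\[
K(d,q,\eps)\ge(\sqrt\eps-\eps)\,e^{ut/20}
\qquad\text{and}\qquad
\rho(d,q,\eps)\le\eps^{-1/2}e^{-ut/20}.
\]
\end{Lemma}

\begin{proof}
Put $m=\lceil6ut/L\rceil$.
Since $ut/L\ge\ln2$, we have $6u\le m\le7.5\,ut/L$, and hence $400tm^2\le d$.
Take $t$ disjoint copies of the system in Lemma~\ref{lem:blocks}.
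Each point is an attribute, and its values are the blocks that contain it.
Any remaining attributes have a single value.
A candidate is thus a labelling of all the copies.

Choose a rational $\pi$ with $\eps^{1/(2t)}\le\pi\le\eps^{1/(3t)}$.
A uniformly random voter \emph{likes} each block independently with probability $\pi$.
As $\pi$ is rational, a finite electorate realizes this distribution exactly.
At each point, a voter approves the blocks through it that she likes.
If there are none, she approves an arbitrary value.

Choose independently a uniformly random block $A_r$ from each copy $r\in[t]$.
Let $J=A_1\cup\dots\cup A_t$, and let $S$ be the set of voters who like $A_1,\dots,A_t$.
Then $S$ is $J$-cohesive and has share $\pi^t\ge\sqrt\eps$.
A voter of $S$ likes a block through every point of $J$, so on $J$ she approves only blocks that she likes.

Fix a candidate $c$, and let $N_r$ be the number of its labels that $A_r$ sees.
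A voter of $S$ who approves $c$ on $J$ likes all these labels.
The share $\sigma(c)$ of such voters is therefore at most $\prod_r\pi^{N_r}$.
Put $b=e^{-u/10}$.
Lemma~\ref{lem:blocks} gives $\Pr[N_r<m]\le b$.
Moreover, $\pi^m\le e^{-mL/(3t)}\le e^{-2u}\le b/2$.
Hence
\[
\E\,\pi^{N_r}\le b+(1-b)\frac b2=\frac{b(3-b)}2\le\sqrt b,
\]
where the last step uses $y(3-y^2)\le2$ for $y\in[0,1]$.
The $N_r$ are independent, so
\begin{equation}\label{eq:one}
\E\,\sigma(c)\le e^{-ut/20}\qquad\text{for every candidate }c .
\end{equation}

Let $|W|<(\sqrt\eps-\eps)e^{ut/20}$.
By \eqref{eq:one}, some choice of the blocks has $\sum_{c\in W}\sigma(c)<\sqrt\eps-\eps$.
The voters of $S$ who approve no member of $W$ on $J$ then form a $J$-cohesive group of share greater than $\eps$.
So $W$ fails $\eps$-IJR.

Similarly, for any lottery, some choice of the blocks makes the mean of $\sigma(c)$ under the lottery at most $e^{-ut/20}$.
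Dividing by the share of $S$ gives the bound on $\rho$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $Y$ denote either $\ln K$ or $\ln(1/\rho)$.

(a) Here $q^d\ge e^{L/2}$ and $\lfloor1/\eps\rfloor\ge\eps^{-1/2}$, so \eqref{eq:trivial} gives $Y\ge L/2$.
This suffices if $T<900L$.
Otherwise put
\[
u=\min\Big\{\ln q,\ \frac{T}{900L}\Big\},\qquad t=\Big\lfloor\frac{T}{300u}\Big\rfloor .
\]
Then $u\ge\ln2$ and $T/(300u)\ge3L>2$, so $t\ge T/(600u)\ge L$.
Also
\[
(150u/L)^2t^3\le\frac{T^3}{1200\,uL^2}\le d .
\]
The last inequality follows from $T^3\le dL^2\ln q$ if $u=\ln q$, and from $T^2\le dL$ otherwise.
Since $\sqrt\eps-\eps\ge\eps^3$ for $\eps\le1/2$, Lemma~\ref{lem:lower} gives $Y\ge T/12000-3L$.
Adding $6Y\ge3L$ yields $Y\ge T/84000$.

(b) By (a) we may assume that $\eps>1/2$, so $L<1$.
Let $U=\min\{(d\ln q)^{1/3},d^{1/2}\}$ and $\gamma=L/150$.
Put $u=\min\{\ln q,\gamma U\}$ and $t=\lfloor\gamma U/u\rfloor\ge1$.
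As $d$ grows, $U$ tends to infinity uniformly in $q$, so $u\ge\ln2$ for large $d$.
We have $(150u/L)^2t^3\le\gamma U^3/u\le d$ and $ut\ge\gamma U/2$.
Lemma~\ref{lem:lower} gives $Y\ge\gamma U/40-O_\eps(1)$.
\end{proof}

\section{Intersectional Greedy Approval Voting}\label{sec:upper}

Throughout this section, $e^{-d}\le\eps<1$ and the election is fixed.
A \emph{claim} is a triple $(J,a,S)$ in which $S$ is a group of share at least $\eps$ whose voters all approve the candidate $a$ on $J$.
Let $Z=(J,a,S)$ be a random claim with an arbitrary distribution.
Given $Z$, let $i$ be a uniformly random voter of $S$.
Define
\[
p^*=\max_{c\in C}\ \Pr[\,i\text{ approves }c\text{ on }J\,].
\]
We show that $p^*\ge e^{-3T}$, and then select such candidates greedily.

\subsection{A Candidate that Serves Many Claims}

It suffices to construct a random candidate that is independent of $(Z,i)$ and is approved by $i$ on $J$ with the required probability.
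We build it from other claims.
For claims $Z_\ell=(J_\ell,a_\ell,S_\ell)$, $\ell\in[s]$, let $B=J_1\cup\dots\cup J_s$.
Their \emph{overlay} gives each $j\in B$ the value $a_\ell[j]$, where $\ell$ is the first index with $j\in J_\ell$.
A voter who belongs to all of $S_1,\dots,S_s$ approves every value of the overlay.
As the pool is complete, any extension of the overlay to $[d]$ is a candidate.

\begin{Lemma}\label{lem:sqrt}
$p^*\ge\exp(-3(dL)^{1/2})$.
\end{Lemma}

\begin{proof}
Let $s\ge1$.
Draw $Z_1,\dots,Z_s$ from the distribution of $Z$, independently of each other and of $(Z,i)$.
Let $c$ extend their overlay by fixed values.
Then $i$ approves $c$ on $J$ whenever the event
\[
G=\{i\in S_1\cap\dots\cap S_s\ \text{ and }\ J\subseteq B\}
\]
occurs.

Fix a voter $v$ with $\mu_v=\Pr[i=v]>0$.
Every claim $z$ has $\Pr[i=v\mid Z=z]\le1/(\eps n)$.
By Bayes' rule,
\[
\Pr[Z=z]\ge\eps n\mu_v\Pr[Z=z\mid i=v].
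\]
Let $\Pr_v$ be the measure under which $Z,Z_1,\dots,Z_s$ are independent, each with the distribution of $Z$ given $i=v$.
Under $\Pr_v$ all their groups contain $v$.
Applying the last inequality to each $Z_\ell$ gives
\[
\Pr[G\mid i=v]\ge(\eps n\mu_v)^s\,{\Pr}_v[J\subseteq B].
\]
For $A\subseteq[d]$, the event $B=A$ forces $J_\ell\subseteq A$ for all $\ell$, so $\Pr_v[B=A]\le\Pr_v[J\subseteq A]^s$.
By convexity,
\[
{\Pr}_v[J\subseteq B]=\sum_{A\subseteq[d]}{\Pr}_v[B=A]\,{\Pr}_v[J\subseteq A]\ge\sum_{A\subseteq[d]}{\Pr}_v[B=A]^{1+1/s}\ge2^{-d/s}.
\]
Convexity also gives $\sum_v\mu_v^{s+1}\ge n^{-s}$.
Therefore $p^*\ge\Pr[G]\ge\eps^s2^{-d/s}$.
Take $s=\lceil(d/L)^{1/2}\rceil$.
Then $sL+d/s\le2(dL)^{1/2}+L\le3(dL)^{1/2}$, because $L\le d$.
\end{proof}

When the domains are small, fewer claims are needed.
We let the overlay miss part of $J$, and fill in the rest with values on which a few sampled voters agree.
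Below, $H$ and $I$ denote entropy and mutual information, with natural logarithms.

\begin{Lemma}\label{lem:cube}
$p^*\ge\exp(-3(dL^2\ln q)^{1/3})$.
\end{Lemma}

\begin{proof}
Fix integers $0\le r\le s$.
We define two distributions $P$ and $Q$ on tuples $(Z,i,R,i_1,\dots,i_r,c)$.
Here $R=(Z_1,\dots,Z_s)$ is a list of claims, $i_1,\dots,i_r$ are voters, and $c$ is a candidate.
Under both distributions, $(Z,i)$ has its given law and $c$ agrees on $B$ with the overlay of $R$.
Write
\[
M_r^j=C_{i_1}^j\cap\dots\cap C_{i_r}^j,\qquad M_0^j=D^j .
\]
A uniform choice from an empty set $M_r^j$ means a fixed default value of $D^j$.

Under $P$, the remaining variables are drawn as follows.
\begin{enumerate}
\item Given $(Z,i)$, draw $Z_1,\dots,Z_s$ independently from the law of $Z$ given $i$.
\item Given $(Z,i,R)$, draw $i_1,\dots,i_r$ independently from $P(i=\cdot\mid Z,R)$.
\item Independently for each $j\notin B$, draw $c[j]$ uniformly from $M_r^j\cap C_i^j$ if $j\in J$, and uniformly from $M_r^j$ otherwise.
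\end{enumerate}
The voters $i,i_1,\dots,i_r$ all belong to $S$, so $a[j]\in M_r^j\cap C_i^j$ for $j\in J$ and step~3 is well defined.
Also, $i$ belongs to every $S_\ell$.
Hence $i$ approves $c$ on $J$ with $P$-probability one.

Under $Q$, they are drawn without reference to $(Z,i)$.
\begin{enumerate}
\item Draw $Z_1,\dots,Z_s$ independently from the law of $Z$.
\item Given $R$, draw $i_1,\dots,i_r$ independently from $P(i=\cdot\mid R)$, or uniformly from $V$ if $P(R)=0$.
\item Independently for each $j\notin B$, draw $c[j]$ uniformly from $M_r^j$.
\end{enumerate}
Under $Q$ the candidate $c$ is independent of $(Z,i)$, and $Q$ is positive on the support of $P$.
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
p^*\ge Q(\operatorname{supp}P)=\E_P\frac QP\ge\exp\Big(-\E_P\ln\frac PQ\Big).
\end{equation}

On the support of $P$, the three steps give
\[
\frac PQ=\prod_{\ell=1}^s\frac{P(Z_\ell\mid i)}{P(Z_\ell)}\ \prod_{\ell=1}^r\frac{P(i_\ell\mid Z,R)}{P(i_\ell\mid R)}\ \prod_{j\in J\setminus B}\frac{|M_r^j|}{|M_r^j\cap C_i^j|}.
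\]
Here we used that, under $P$, each $(Z_\ell,i)$ has the law of $(Z,i)$ and each $(Z,R,i_\ell)$ has the law of $(Z,R,i)$.
For the same reason,
\begin{equation}\label{eq:kl}
\E_P\ln\frac PQ=s\,I(Z;i)+r\,I(Z;i\mid R)+\Delta_r,
\qquad
\Delta_r=\E_P\sum_{j\in J\setminus B}\ln\frac{|M_r^j|}{|M_r^j\cap C_i^j|}.
\end{equation}
We bound the three terms, working under $P$.

Given $Z$, the voter $i$ is uniform on at least $\eps n$ voters, so
\[
I(Z;i)=H(i)-H(i\mid Z)\le\ln n-\ln(\eps n)=L.
\]
Since $Z$ and $R$ are independent given $i$,
\[
I(Z;i\mid R)=H(Z\mid R)-H(Z\mid i)\le H(Z)-H(Z\mid i)\le L.
\]

For the last term, extend the sample of step~2 to $i_1,\dots,i_{s+1}$.
Given $(Z,R)$, the set $J\setminus B$ is fixed, and $i,i_1,\dots,i_{s+1}$ are independent and identically distributed.
We may therefore replace $i$ by $i_{r+1}$ in $\Delta_r$:
\[
\Delta_r=\E_P\sum_{j\in J\setminus B}\big(\ln|M_r^j|-\ln|M_{r+1}^j|\big).
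\]
The law of $(Z,R)$ does not depend on $r$, so these quantities telescope.
As $|M_0^j|\le q$ and $|M_{s+1}^j|\ge1$ for $j\in J$,
\[
\sum_{r=0}^s\Delta_r\le\E_P|J\setminus B|\cdot\ln q .
\]
The sets $J,J_1,\dots,J_s$ are exchangeable, being independent and identically distributed given $i$.
For each attribute, at most one of these $s+1$ sets can be the only one that contains it.
Hence $\E_P|J\setminus B|\le d/(s+1)$, and some $r\le s$ has $\Delta_r\le d\ln q/(s+1)^2$.

For this $r$, \eqref{eq:jensen} and \eqref{eq:kl} give
\[
\ln\frac1{p^*}\le2sL+\frac{d\ln q}{(s+1)^2}.
\]
With $s=\lfloor(d\ln q/L)^{1/3}\rfloor$, the right side is at most $3(dL^2\ln q)^{1/3}$.
\end{proof}

\subsection{The Greedy Rule}

For a committee $W$, let $U_J$ be the set of voters who approve some member of $W$ on $J$.
Call $J$ \emph{open} if $W$ fails $\eps$-JR on $J$, that is, if $V\setminus U_J$ contains a $J$-cohesive group of $\lceil\eps n\rceil$ voters.
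Algorithm~\ref{alg} gives more weight to the open sets on which few voters are represented.

\begin{algorithm}[ht]
\caption{Intersectional Greedy Approval Voting}\label{alg}
$W\leftarrow\emptyset$; $h\leftarrow\lceil\eps n\rceil$\;
\While{some set $J$ is open}{
  \ForEach{open $J$}{
    choose a $J$-cohesive group $S_J\subseteq V\setminus U_J$ with $|S_J|=h$\;
    $w_J\leftarrow\exp(-|U_J|/h)$\;
    let $f_J(c)$ be the fraction of $S_J$ that approves $c$ on $J$\;
  }
  add to $W$ a candidate $c_*$ that maximizes $\sum_{J\text{ open}}w_Jf_J(c)$\;
}
\end{algorithm}

\begin{Lemma}\label{lem:greedy}
On a complete pool, Algorithm~\ref{alg} returns an $\eps$-IJR committee with at most $\lceil2(d+1/\eps)e^{3T}\rceil$ members.
\end{Lemma}

\begin{proof}
Let $p=e^{-3T}$ and $\Phi=\sum_{J\text{ open}}w_J$.
Initially $\Phi\le2^d$.
In a given round, consider the random claim that has attribute set $J$ and group $S_J$ with probability $w_J/\Phi$.
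By Lemmas~\ref{lem:sqrt} and~\ref{lem:cube}, $\sum_Jw_Jf_J(c_*)\ge p\Phi$.

Electing $c_*$ adds at least $hf_J(c_*)$ voters to $U_J$.
This multiplies $w_J$ by at most $e^{-f_J(c_*)}\le1-f_J(c_*)/2$.
A set that is not open never becomes open again.
So each round multiplies $\Phi$ by at most $1-p/2$.
After $\lceil2(d+1/\eps)/p\rceil$ rounds we would have
\[
\Phi\le2^de^{-d-1/\eps}<e^{-1/\eps}.
\]
Every open set has weight at least $e^{-n/h}\ge e^{-1/\eps}$, so by then no set is open.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Lemma~\ref{lem:greedy} gives $\ln K\le3T+\ln(3(d+1/\eps))$.
In case (a) we have $T\ge d^{1/3}\ln2$ and $T\ge L\ln2$, so this is $O(T)$.
In case (b) it is $O_\eps(\min\{(d\ln q)^{1/3},d^{1/2}\})$.

For $\rho$, consider the finite zero-sum game in which one player picks a candidate $c$ and the other picks a claim $(J,a,S)$.
The payoff is the fraction of $S$ that approves $c$ on $J$.
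By Lemmas~\ref{lem:sqrt} and~\ref{lem:cube}, every distribution over claims has a reply worth at least $e^{-3T}$.
The minimax theorem gives a lottery that is worth at least $e^{-3T}$ against every claim.
Hence $\ln(1/\rho)\le3T$.
\end{proof}

\section{Conclusions and Discussion}\label{sec:concl}

We asked whether a committee can represent the combinations of qualities that voters approve, and not only each quality separately.
With a complete pool, this costs no extra seats when the relevant attribute sets form a hierarchy.
When all sets are relevant, the worst-case number of seats is $\exp(\Theta(d^{1/3}))$ for fixed domain size and fixed $\eps$.
A designer who wants such a guarantee from a small committee must therefore restrict the attribute sets that groups may invoke, or restrict the ballots.

Several questions remain.
Our upper bound is an existence result, since Algorithm~\ref{alg} searches over all attribute sets and all candidates.
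We do not know whether a committee of size $e^{O(T)}$ can be found in time polynomial in $e^T$ and the input.
We have not optimized the constants in the exponent, nor determined how they depend on $\eps$ as $\eps$ tends to one.
It would also be useful to know how rich an incomplete pool must be before the exponential bound of Proposition~\ref{prop:pool} gives way to that of Theorem~\ref{thm:main}.

\end{document}
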